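# Differentiation of noisy functions: the cost of choosing the degree from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NoisyChebtrunc of Matsuda and Nakatsukasa samples a noisy function on a Chebyshev grid and selects a polynomial degree afterwards. Its authors expected it to be competitive for derivatives as well. We determine how far it can be improved for this purpose, up to constants depending only on the order $k\ge1$ of the derivative. We allow $N$ evaluations on $[-1,1]$ with independent Gaussian noise of known variance $\sigma^2$, and measure the expected error in the infinity norm. The target is a polynomial of degree $k\le n\le\bar n$, where $N\gtrsim\bar n\log^2(2\bar n)$. If $n$ is known, the optimal error is of order $n^{2k}\sigma/\sqrt N$. If $n$ is unknown, the best method on the Chebyshev grid loses a factor $\sqrt{n\log n}$. A method that chooses its sample points in $R$ rounds can limit its loss to a prescribed nondecreasing factor $O(\lambda(n))$ if and only if
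$$\sum_{n=k}^{\bar n}\frac{\log^{(R)}n}{n\,\lambda(n)^2}=O(1),$$
where $\log^{(R)}$ is the $R$-fold iterated logarithm, truncated below at $1$. The smallest uniform loss is therefore of order $\log\bar n$ for fixed sample points and $\sqrt{\log\bar n}$ for fully sequential ones. An $O(N)$ algorithm attains the bound, and satisfies an oracle inequality for nonpolynomial targets and subgaussian noise. On the class of functions with best approximation errors at most $(n+1)^{-s}$, $s>2k$, its worst-case error decays with a better power of $N$ than that of any method on the Chebyshev grid.

## 1. Introduction

Computing derivatives from inexact function values is an old problem in numerical analysis. A standard approach is to fit a polynomial and differentiate it, which requires a choice of sample points and a choice of degree. Suppose that each evaluation of $f:[-1,1]\to\mathbb R$ returns
$$y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2).\tag{1.1}$$
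The noises are independent, also when a point is sampled repeatedly.

For approximating $f$ itself, Matsuda and Nakatsukasa [14] make the two choices separately. Their algorithm NoisyChebtrunc spends the whole budget on one Chebyshev grid, interpolates, and truncates at a degree selected by Mallows' $C_p$. At a fixed degree $n$ its pointwise variance is $O(\sigma^2n/N)$. No other sample points reduce the order of the largest variance of a least-squares fit [10]. In [14, §6] they express the expectation that the method is also competitive for derivatives, and leave the analysis open.

In this paper we show that for derivatives in the infinity norm the two choices cannot be separated without loss, and we compute the loss. Neither the Chebyshev grid nor any other fixed set of points is optimal.

An *$R$-round algorithm* makes at most $N$ evaluations in at most $R$ rounds. The points of each round may depend on a random seed and on all earlier rounds. The output is a continuous function $g$, meant to approximate $f^{(k)}$. Thus $R=1$ means fixed points, and $R=N$ means fully sequential sampling. Given $\bar n\ge k$ and a positive nondecreasing function $\lambda$ on $\{k,\dots,\bar n\}$, put
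$$\Lambda_R(\lambda)=\inf\ \max_{k\le n\le\bar n}\ \sup_{f\in\mathcal P_n}\frac{\mathbb E_f\|g-f^{(k)}\|_\infty}{\lambda(n)\,n^{2k}\sigma/\sqrt N},\qquad 
\Sigma_R(\lambda)=\sum_{n=k}^{\bar n}\frac{\log^{(R)}n}{n\,\lambda(n)^2}.$$
The infimum is over $R$-round algorithms that know $k,N,\sigma,\bar n,\lambda$, but not $n$. Our main result, Theorem 5.5, states that
$$\Lambda_R(\lambda)\asymp\sqrt{\Sigma_R(\lambda)}\qquad\text{whenever}\quad N\ge C_*\bar n\log^2(2\bar n),$$
with all constants depending only on $k$.

The result draws on two subjects.

- **Numerical analysis and experimental design.** The amplification of noise near the endpoints in Chebyshev differentiation is familiar; see e.g. [11]. Murty and Studden [15] and Dette, Melas and Pepelyshev [6] found variance-optimal designs for the slope of a polynomial of given degree. Their idea of weighting Chebyshev points unequally underlies Section 2.1. Designs that hedge between several degrees have been studied under other criteria [5]. Nakatsukasa and Zhang [16] add repeated sampling and a pilot stage to NoisyChebtrunc in order to handle heteroskedastic noise. These works do not bound from below the error of a method that must infer the degree.

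- **Statistics.** Lepskii [12] and Brown and Low [2] showed that unknown smoothness costs a logarithm in pointwise estimation. Sequential sampling does not improve minimax rates on Hölder classes, although it helps for spatially inhomogeneous functions [3, 4]. Our algorithm combines block thresholding [8] with the repeated screening used in sparse recovery [9, 13]. Iterated logarithms in the number of rounds are known from best-arm identification [1], and Lemma 5.2 is an argument in that spirit. What is new, to our knowledge, is the characterization of all attainable losses for every $R$. In particular, sequential sampling changes the order of the error on the nested spaces $\mathcal P_n$, although it does not do so on any single one.

*Notation.* We write $\|\cdot\|$ for the infinity norm on $[-1,1]$, $\mathcal P_n$ for the polynomials of degree at most $n$, and $E_n(f)=\min_{p\in\mathcal P_n}\|f-p\|$. The *Chebyshev grid* is $\{\cos(i\pi/(N-1))\}_{i=0}^{N-1}$. Unless stated otherwise, $c,C$ and the constants in $\asymp$ depend only on $k$. The Chebyshev polynomials satisfy
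$$T_n^{(k)}(1)=\prod_{i=0}^{k-1}\frac{n^2-i^2}{2i+1}\in[cn^{2k},n^{2k}]\qquad(n\ge k).$$
For $x\ge1$ let $\log^{(0)}x=x$ and $\log^{(r)}x=\max\{1,\log(\log^{(r-1)}x)\}$. If $A\ge1$ and $y\le Ax$, then $\log^{(r)}y\le A\log^{(r)}x$, by induction from $1+\log A\le A$. Hence, uniformly in $R\ge1$,
$$\log^{(R)}(2^m)\asymp\log^{(R-1)}m,\qquad \log^{(R)}(x^a)\asymp\log^{(R)}x,\tag{1.2}$$
where the constants in the second relation depend on $a>0$.

### 1.1. Motivation and illustration

The table gives, for large $\bar n$, the order of the smallest factor by which $n^{2k}\sigma/\sqrt N$ must be multiplied to bound the error at all degrees $k\le n\le\bar n$.

| Sample points | Degree known | Degree unknown |
|---|---|---|
| Chebyshev grid | $\sqrt{\bar n}$ | $\sqrt{\bar n\log\bar n}$ |
| Best fixed points | $1$ | $\log\bar n$ |
| Two rounds | $1$ | $\sqrt{\log\bar n\,\log\log\bar n}$ |
| $R$ rounds | $1$ | $\sqrt{\log\bar n\,\log^{(R)}\bar n}$ |
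| Fully sequential | $1$ | $\sqrt{\log\bar n}$ |

The mechanism is as follows. A polynomial of degree $n$ and height $h$ can be concentrated at distance about $n^{-2}$ from the endpoints and have a $k$th derivative of size $hn^{2k}$. The Chebyshev grid puts only a fraction $1/n$ of its points there, which explains the first row.

Such bumps at different dyadic degrees barely overlap, so about $\log\bar n$ scales compete for the samples. Moreover, mistaking noise for a bump of degree $n$ is so costly that its probability must be a negative power of $n$. Fixed points must provide this level of confidence at every scale. With more rounds, it is needed only at scales that still look suspicious.

## 2. Algorithm

### 2.1. Interpolation with repeated samples

For $n\ge1$ and $0\le j\le n$, let $\theta_j=j\pi/n$ and $j^*=\min\{j,n-j\}$. Let $\ell_j$ be the Lagrange basis for the points $\cos\theta_j$. Given a budget $b\ge2(n+1)$, evaluate $f$ at $\cos\theta_j$ a total of
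$$\left\lceil \tfrac b{12}(1+j^*)^{-3/2}\right\rceil\tag{2.1}$$
times, average the values at each point, and interpolate the averages. Since $2\zeta(3/2)<6$, this uses at most $b$ evaluations.

For $m\ge1$ let $I_m$ denote exact Chebyshev interpolation of degree $2^m$, and set $I_0=0$. The *detail at level $m$* is
$$d_m=(I_mf-I_{m-1}f)^{(k)}.$$
To estimate it, apply (2.1) at degrees $2^m$ and $2^{m-1}$, with half of the available budget each, then subtract and differentiate. For $m=1$ only the first interpolant is needed. We call this a *probe* and denote its result by $\hat d_m$.

Let $|\hat d_m|_*$ be the largest absolute value of $\hat d_m$ at the $2^{m+1}+1$ Chebyshev points. It is computable by the FFT, and by (3.1) below,
$$\tfrac23\|\hat d_m\|\le|\hat d_m|_*\le\|\hat d_m\|.\tag{2.2}$$

### 2.2. Degree selection by screening

We first normalize the profile by setting
$$\tilde\lambda(n)=\sqrt{\Sigma_R(\lambda)}\,\min\{\lambda(n),n\lambda(k)\}.$$
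This is nondecreasing. Since $\Sigma_R(\lambda)\ge1/(k\lambda(k)^2)$, we have
$$\Sigma_R(\tilde\lambda)\le1+k\sum_{n\ge1}n^{-3}\log^{(1)}n\le C.$$

The levels to be examined are $1\le m\le\bar m=\max\{1,\lceil\log_2\bar n\rceil\}$. Split them into the nonempty *groups*
$$J_M=\{m\le\bar m: M/2<m\le M\},\qquad M=1,2,4,\dots.$$
For $m\in J_M$ define
$$\lambda_M=\tilde\lambda\big(\max\{k,2^{\lfloor M/2\rfloor}\}\big),\qquad 
b_M=\frac{c_1N}{\lambda_M^2}+4\big(2^{\min\{M,\bar m\}}+1\big),\qquad 
\tau_m=C_2\frac{4^{km}\lambda_M\sigma}{\sqrt N}.$$
The constants $c_1$ and $C_2$ are fixed in Lemma 2.1 and in (3.5). A probe of *weight* $u\ge1$ in this group has budget $ub_M$.

The group uses
$$R_M=\min\big\{R,\ 1+\min\{j\ge0:\log^{(j)}M=1\}\big\}$$
rounds. For $1\le r\le R_M$ put $a_r=\log^{(R_M-r)}M$. Then
$$a_1=\log^{(R-1)}M,\qquad a_{R_M}=M,\qquad a_{r+1}\le e^{a_r},\qquad a_r\ge\max\{1,2^{r-2}\}.\tag{2.3}$$
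The last inequality holds because $a_r>1$ for $r\ge2$, so that $a_{r+1}=e^{a_r}\ge2a_r$ for $2\le r<R_M$. In particular $R_M\le2+\log_2M$. Finally, let $K_1=M$ and $K_r=\lceil M/a_r^2\rceil$ for $2\le r<R_M$.

### 2.3. Algorithm ScreenedCheb

> **Algorithm 1** (ScreenedCheb: approximates $f^{(k)}$ in at most $R$ rounds).
>
> Treat all groups $J_M$ in parallel. Initially every level is active.
>
> 1. In round $r=1,\dots,R_M-1$, probe the $K_r$ highest active levels of the group (all of them, if there are fewer) with weight $\lceil a_r\rceil$. Deactivate each probed level with $|\hat d_m|_*\le\tau_m$.
> 2. In round $R_M$, probe the $i$th highest active level $m$ with weight $u_m=\lceil M/i^2\rceil$, for every $i$. If $R_M=1$, use $u_m=M$ instead. Keep the level if $|\hat d_m|_*>\tau_m\sqrt{M/u_m}$.
> 3. Output the sum $g$ of the estimates $\hat d_m$ kept in step 2.

**Lemma 2.1.** *There are $c_1,C_*>0$ such that, if $N\ge C_*\bar n\log^2(2\bar n)$, Algorithm 1 uses at most $N$ evaluations and $O(N)$ operations.*

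*Proof.* If $R_M=1$, the total weight used by the group is at most $M^2=Ma_1$. Otherwise, by (2.3), it is at most
$$2Ma_1+\sum_{2\le r<R_M}\Big(\frac{2M}{a_r}+2a_r\Big)+3M\le CMa_1.$$
Next we claim that
$$\sum_M \frac{M\log^{(R-1)}M}{\lambda_M^{2}}\le C\,\Sigma_R(\tilde\lambda)\le C.$$
Suppose $M\ge4$ and $2^{M/4}\ge k$. By (1.2) and monotonicity, the $M$th term is bounded by a constant times the part of $\Sigma_R(\tilde\lambda)$ with $2^{M/4}<n\le2^{M/2}$. These ranges are disjoint. The remaining groups have $M\le C$ and contribute at most $C/\tilde\lambda(k)^2$. This proves the claim.

The number of evaluations is thus at most $Cc_1N+C\bar m^22^{\bar m}$, which is at most $N$ for small $c_1$ and large $C_*$. Apart from the averaging, a probe at level $m$ costs $O(m2^m)$ operations. Each level is probed $O(\log(2m))$ times, so these costs add up to $O(\bar n\log^2(2\bar n))$. ∎

## 3. Variance analysis

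In this section and the next, the noises need only be independent, centered and subgaussian with parameter $\sigma$. We say that a random function $Z$ has *size* $\zeta$ if $\mathbb P[\|Z\|>t\zeta]\le2e^{-t^2}$ for all $t\ge0$. This implies $\mathbb E\|Z\|\le2\zeta$.

For $p\in\mathcal P_n$ we have
$$\|p\|\le\tfrac32\max_{0\le i\le2n}|p(\cos(i\pi/2n))|.\tag{3.1}$$
Indeed, at a maximum of $|p(\cos\phi)|$ the derivative in $\phi$ vanishes. By Bernstein's inequality the second derivative is at most $n^2\|p\|$ everywhere. The value at the nearest grid point is therefore at least $(1-\pi^2/32)\|p\|$.

**Lemma 3.1.** *Let $Z=\sum_i\epsilon_ih_i$ with fixed $h_i\in\mathcal P_n$, and suppose that*
$$\sum_ih_i'(\cos\phi)^2\le A^2\min\{1,(n\sin\phi)^{-1/2}\}\qquad(0\le\phi\le\pi).$$
*Then $Z^{(k)}$ has size $Cn^{2k-2}A\sigma$.*

*Proof.* Markov's inequality for polynomials gives $\|Z^{(k)}\|\le n^{2k-2}\|Z'\|$. Also $n\sin(i\pi/2n)\ge\min\{i,2n-i\}$. By (3.1), Hoeffding's inequality and a union bound, for $u\ge1$,
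$$\mathbb P\big[\|Z'\|>\tfrac32uA\sigma\big]\le4\sum_{i\ge0}\exp\Big(-\tfrac{u^2}2\sqrt{\max\{1,i\}}\Big)\le Ce^{-u^2/2}.$$
Enlarging the scale by a constant factor gives the claim. ∎

We will use the elementary bound
$$|T_i'(\cos\phi)|\le n^2\min\{1,(n\sin\phi)^{-1}\}\qquad(i\le n).\tag{3.2}$$

**Lemma 3.2.** *The noise in the $k$th derivative of the interpolant of Section 2.1 has size $Cn^{2k}\sigma/\sqrt b$.*

*Proof.* Fix $x=\cos\phi$ and put $V=\sum_j\ell_j'(x)^2$. Write $p=\sum_j\ell_j'(x)\ell_j=\sum_i\alpha_iT_i$. Then $p'(x)=V$, and discrete orthogonality gives $V=\sum_jp(\cos\theta_j)^2\ge\frac n2\sum_i\alpha_i^2$. By Cauchy–Schwarz and (3.2),
$$V\le\frac2n\sum_{i=1}^nT_i'(x)^2\le2n^4\min\{1,(n\sin\phi)^{-2}\}.\tag{3.3}$$

Next define $H_i\in\mathcal P_{i+1}$ by $H_i(\cos\phi)=\sin\phi\sin i\phi$. Differentiating shows that $\|H_i'\|\le2i$. For $0<j<n$, comparing values at the nodes gives
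$$\sin\theta_j\;\ell_j=\frac2n\sum_{i=1}^{n-1}\sin(i\theta_j)H_i.$$
The discrete orthogonality of sines then yields
$$\sum_{0<j<n}\sin^2\theta_j\;\ell_j'(x)^2=\frac2n\sum_{i=1}^{n-1}H_i'(x)^2\le\frac83n^2.$$
For these $j$ we have $1+j^*\le n\sin\theta_j$. Bounding the two endpoint terms by (3.3), we obtain
$$\sum_{j=0}^n(1+j^*)^2\ell_j'(x)^2\le5n^4.\tag{3.4}$$
Hölder's inequality applied to (3.3) and (3.4) gives
$$\sum_{j=0}^n(1+j^*)^{3/2}\ell_j'(x)^2\le5n^4\min\{1,(n\sin\phi)^{-1/2}\}.$$
By (2.1), Lemma 3.1 applies with $A^2=60n^4/b$. ∎

Since $b_M\ge c_1N/\lambda_M^2$, we can now fix $C_2$ so that every probe of weight $u$ satisfies
$$\mathbb P\big[\|\hat d_m-d_m\|>t\tau_m\big]\le2e^{-32kut^2}\qquad(t\ge0).\tag{3.5}$$

We turn to the bias. The Duffin–Schaeffer theorem [7] states that if $p\in\mathcal P_n$ and $|p(\cos\theta_j)|\le1$ for $0\le j\le n$, then $\|p^{(k)}\|\le T_n^{(k)}(1)$. Subtracting from $f$ its best approximant of degree $2^{m-1}$, we get
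$$\|d_m\|\le2\cdot4^{km}E_{2^{m-1}}(f)\qquad(m\ge2).\tag{3.6}$$
Define
$$B_n(f)=n^{2k}E_n(f)+\sum_{j>n}j^{2k-1}E_j(f),$$
and suppose that $f$ is continuous with $B_k(f)<\infty$. Then $I_mf\to f$ uniformly, because the Lebesgue constant of $I_m$ is $O(m)$ [17, Ch. 15]. By (3.6) and its analogues for lower orders, the first $k$ derivatives converge uniformly too. Hence $f\in C^k$ and $f^{(k)}=\sum_{m\ge1}d_m$.

## 4. Uniform error of ScreenedCheb

The following bound includes the effect of selecting the levels from the data.

**Theorem 4.1.** *Let the noise be independent, centered and subgaussian with known parameter $\sigma$, and let $N\ge C_*\bar n\log^2(2\bar n)$. For every continuous $f$ with $B_k(f)<\infty$, the output of Algorithm 1 satisfies*
$$\mathbb E\|g-f^{(k)}\|\le C\min_{k\le n\le\bar n}\Big\{\sqrt{\Sigma_R(\lambda)}\;\lambda(n)\frac{n^{2k}\sigma}{\sqrt N}+B_n(f)\Big\}.$$

*Proof.* Call a level $m\le\bar m$ *quiet* if $\|d_m\|\le\tau_m/2$. Let $m_0$ be the highest level that is not quiet, with $m_0=0$ and $\tau_0=0$ if there is none. Note that $\tau_{m+1}\ge4\tau_m$. Let $\tilde d_m$ be the contribution of level $m$ to $g$, which is zero unless the level is kept.

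We may imagine that all possible screening probes are generated independently in advance. Let $Z_{m,r}$ be the noise of the probe for level $m$ and round $r<R_M$.

*Step 1: few quiet levels survive.* Fix a group with $R_M\ge2$. Let $F_M$ be the number of its levels above $m_0$ that are active in its last round. We claim that $\mathbb EF_M\le C$.

Let $X_r$ count the levels $m>m_0$ in the group with $\|Z_{m,r}\|>\tau_m/2$. By (3.5), these events are independent with probabilities at most $p_r=2e^{-8a_r}$. For $r\le R_M-2$, writing $K=K_{r+1}$ and using $M/K\le a_{r+1}^2\le e^{2a_r}$, we get
$$\mathbb P[X_r>K]\le\Big(\frac{eMp_r}{K}\Big)^K\le e^{-K}\le e^{-M/\log^2M}.$$

Suppose that none of these exceptional events occurs. Higher levels have priority, so by induction every active level above $m_0$ is probed in each screening round, and at most $X_r$ of them survive round $r$. Thus $F_M\le X_{R_M-1}$. Since $p_{R_M-1}\le2M^{-8}$,
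$$\mathbb EF_M\le2M^{-7}+MR_M\,e^{-M/\log^2M}\le C.$$

*Step 2: levels $m\le m_0$.* If level $m$ is deactivated, then (2.2) gives
$$\|\tilde d_m-d_m\|=\|d_m\|\le\tfrac32\tau_m+\max_r\|Z_{m,r}\|.$$
The right side has expectation at most $C\tau_m$, by (3.5), a union bound over $r$, and $a_r\ge\max\{1,2^{r-2}\}$.

Otherwise, put $\rho_m=\sqrt{M/u_m}\in[1,\sqrt M]$, and let $Z_m$ be the noise in the final probe. Conditionally on the earlier rounds,
$$\mathbb P[\|Z_m\|>t\rho_m\tau_m]\le2e^{-32kMt^2}.\tag{4.1}$$
Whether or not the level is kept, $\|\tilde d_m-d_m\|\le\frac32\rho_m\tau_m+\|Z_m\|$. If $R_M=1$, then $\rho_m=1$. If $R_M\ge2$, then $\rho_m$ is at most the rank of $m$ among the active levels, which is at most $1+m_0-m+F_M$. Step 1 therefore gives
$$\sum_{m\le m_0}\mathbb E\|\tilde d_m-d_m\|\le C\sum_{m\le m_0}(1+m_0-m)\tau_m\le C\tau_{m_0}.$$

*Step 3: levels $m_0<m\le\bar m$.* Such a level is quiet, so it is kept only if $\|Z_m\|>\rho_m\tau_m/2$. Integrating (4.1),
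$$\mathbb E\|\tilde d_m-d_m\|\le\|d_m\|+C\sqrt M\,\tau_me^{-8kM}.$$
The cap in the definition of $\tilde\lambda$ gives $\tau_m\le k8^{kM}\tau_1$. Hence the last terms sum to at most $C\tau_1$.

*Step 4: comparison with any degree.* Steps 2 and 3 give
$$\mathbb E\|g-f^{(k)}\|\le C(\tau_1+\tau_{m_0})+\sum_{m>m_0}\|d_m\|.$$
For any $1\le m_1\le\bar m$, the right side is at most $C(\tau_{m_1}+\sum_{m>m_1}\|d_m\|)$. If $m_1\ge m_0$, this holds because the intermediate levels are quiet. If $m_1<m_0$, it holds because $\tau_{m_0}<2\|d_{m_0}\|$.

Given $n$, take $m_1=\max\{1,\lceil\log_2n\rceil\}$. Its group has $\lambda_M\le\tilde\lambda(n)$, so $\tau_{m_1}\le C\tilde\lambda(n)n^{2k}\sigma/\sqrt N$. Finally, (3.6) and the monotonicity of $E_j(f)$ give $\sum_{m>m_1}\|d_m\|\le CB_n(f)$. ∎

## 5. Lower bounds and optimality

From now on the noise is Gaussian, as in (1.1). We write $\mathbb P_f$ for the law of the seed and all observations. The lower bounds use only the value $g(1)$.

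### 5.1. Polynomials that compete for samples

Let $m_*$ be the least integer with $2^{m_*}\ge8k^2$.

**Lemma 5.1.** *There are polynomials $q_m\in\mathcal P_{2^m}$, $m\ge m_*$, with $\|q_m\|\le1$ and*
$$Q_m:=q_m^{(k)}(1)\ge c_q4^{km},\qquad \sum_{m\ge m_*}q_m(x)^2\le C\quad(-1\le x\le1),$$
*where $c_q>0$ depends only on $k$. On the Chebyshev grid with $N\ge2^m$ points, $\sum_iq_m(x_i)^2\le CN2^{-m}$.*

*Proof.* With $n=2^{m-1}$, take $q_m=T_n'(T_n-1)/(2n^2)$. Then
$$|q_m(\cos\phi)|=\Big|\frac{\sin n\phi}{n\sin\phi}\Big|\sin^2\frac{n\phi}2\le\min\Big\{1,\frac\pi{2n\phi},\frac{n^2\phi^2}4\Big\}\qquad(0<\phi\le\pi/2).$$
Also $q_m(1)=0$, and $|q_m|$ is even because $n$ is even. Summing the squared bound over dyadic $n$ gives two geometric series, with bounded total. Summing it over the grid gives $C(1+N/n)$.

All derivatives of $T_n'$ and $T_n-1$ are nonnegative at $1$, and $T_n'(1)=n^2$. Leibniz's rule therefore gives $Q_m\ge\frac12T_n^{(k)}(1)$. ∎

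### 5.2. Testing in $R$ rounds

Fix an algorithm and a function $\varphi$. Let $\mathcal F_r$ be generated by the seed and the first $r$ rounds. Summing over the evaluations in these rounds, put
$$S_r=\sigma^{-2}\sum_i\varphi(x_i)^2,\qquad Y_r=\sigma^{-2}\sum_i\varphi(x_i)y_i,\qquad S=S_R.$$
On $\mathcal F_r$ the likelihood ratio $d\mathbb P_\varphi/d\mathbb P_0$ equals $e^{Y_r-S_r/2}$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\varphi)=\frac12\mathbb E_0S$, and Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\varphi)\le\tfrac12\sqrt{\mathbb E_0S}.\tag{5.1}$$
For $\varphi\in C^k$, the triangle inequality then gives the usual two-point bound:
$$\mathbb E_0S\le1\quad\Longrightarrow\quad\max_{f\in\{0,\varphi\}}\mathbb E_f|g(1)-f^{(k)}(1)|\ge\tfrac14|\varphi^{(k)}(1)|.\tag{5.2}$$

The next lemma bounds the sampling effort spent on $\varphi$ when the true function is zero. This is what allows us to add up the costs of different alternatives.

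**Lemma 5.2.** *Suppose that an $R$-round algorithm admits an event $A\in\mathcal F_R$ with $\mathbb P_0[A]\le\delta\le\frac18$ and $\mathbb P_\varphi[A]\ge\frac34$. Then*
$$\mathbb E_0S\ge\tfrac1{256}\log^{(R)}(1/\delta).$$

*Proof.* Put $L=\mathbb E_0S$. By (5.1), $L\ge1$. Conditioning round by round gives $\mathbb E_0e^{2Y_r-2S_r}=1$. By Cauchy–Schwarz, for $B\in\mathcal F_r$ and $s\ge0$,
$$\mathbb P_\varphi[B,\ S_r\le s]\le\big(e^s\,\mathbb P_0[B]\big)^{1/2}.\tag{5.3}$$

Define $s_0=0$ and $s_{r+1}=4^{r+3}Le^{s_r}$. The points of round $r+1$ are chosen before any of its values is seen, so $S_{r+1}$ is $\mathcal F_r$-measurable. Since $\mathbb P_0[S_{r+1}>s_{r+1}]\le L/s_{r+1}$, (5.3) gives
$$\mathbb P_\varphi[S_{r+1}>s_{r+1},\ S_r\le s_r]\le2^{-r-3}.$$
Summing over $r$, we find $\mathbb P_\varphi[S>s_R]\le\frac14$. Applying (5.3) to $A$ now yields $\frac12\le(e^{s_R}\delta)^{1/2}$. As $\delta\le\frac18$, it follows that $4s_R\ge\log(1/\delta)$.

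For $r\ge1$ we have $s_r\ge4^{r+2}L\ge64$, and so
$$4s_{r+1}\le16s_re^{s_r}\le e^{4s_r}.$$
Taking logarithms $R-1$ times gives $256L=4s_1\ge\log^{(R)}(1/\delta)$. ∎

**Proposition 5.3.** *Let $J$ be a finite set of levels $m\ge m_*$, with numbers $h_m>0$ and $0<\delta_m\le\frac18$. Suppose that an $R$-round algorithm satisfies, for every $m\in J$,*
$$\mathbb E_{h_mq_m}|g(1)-h_mQ_m|\le\tfrac18h_mQ_m,\qquad \mathbb E_0|g(1)|\le\tfrac18\delta_mh_mQ_m.$$
*Then*
$$\sum_{m\in J}\frac{\sigma^2\log^{(R)}(1/\delta_m)}{Nh_m^2}\le C.\tag{5.4}$$
*If the algorithm samples on the Chebyshev grid and $N\ge2^m$, then also*
$$Nh_m^2\ge c\,\sigma^22^m\log(1/\delta_m).\tag{5.5}$$

*Proof.* The event $\{|g(1)|\ge h_mQ_m/2\}$ has probability at least $\frac34$ under $h_mq_m$, and at most $\delta_m$ under $0$. Lemma 5.2 gives
$$\mathbb E_0\sum_iq_m(x_i)^2\ge\frac{\sigma^2\log^{(R)}(1/\delta_m)}{256\,h_m^2}.$$
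All these expectations refer to the same law. By Lemma 5.1 their sum is at most $CN$, which proves (5.4). For (5.5), take $R=1$ and use the last assertion of Lemma 5.1. ∎

### 5.3. Optimal errors for polynomials

We first record the benchmark for a known degree.

**Proposition 5.4.** *Let $n\ge k$ be known and $N\ge2(n+1)$. For every $R$, the minimax expected error on $\mathcal P_n$ is $\asymp n^{2k}\sigma/\sqrt N$. On the Chebyshev grid it is $\asymp n^{2k+1/2}\sigma/\sqrt N$.*

*Proof.* For the first claim, use Lemma 3.2 with $b=N$, and (5.2) with $\varphi=\sigma T_n/\sqrt N$.

For the lower bound on the grid, apply (5.2) to $\varphi=c\sigma\sqrt{2^m/N}\,q_m$ with $m=\lfloor\log_2n\rfloor$. If $m<m_*$, the first claim already suffices.

For the upper bound, let $\hat c_j$ be the Chebyshev coefficients of the interpolant of the data. They are unbiased for those of $f$. For any $\mathcal J\subset\{1,\dots,n\}$, write the noise in $\sum_{j\in\mathcal J}\hat c_jT_j$ as $\sum_i\epsilon_ih_i$. Discrete orthogonality gives
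$$\sum_ih_i'(x)^2\le\frac2{N-1}\sum_{j\in\mathcal J}T_j'(x)^2.$$
By (3.2) and Lemma 3.1, the $k$th derivative of this noise has size $Cn^{2k+1/2}\sigma/\sqrt N$. Take $\mathcal J=\{1,\dots,n\}$. ∎

We can now prove the main theorem. Let $\Lambda_{\rm Cheb}(\lambda)$ be defined like $\Lambda_R(\lambda)$, with the infimum restricted to algorithms that sample once at each point of the Chebyshev grid. This class contains NoisyChebtrunc followed by differentiation, whatever rule selects the degree.

**Theorem 5.5.** *Assume (1.1) with known $\sigma$. Let $\bar n\ge k$, $R\ge1$ and $N\ge C_*\bar n\log^2(2\bar n)$. For every positive nondecreasing $\lambda$,*
$$\Lambda_R(\lambda)\asymp\bigg(\sum_{n=k}^{\bar n}\frac{\log^{(R)}n}{n\,\lambda(n)^2}\bigg)^{1/2},\qquad 
\Lambda_{\rm Cheb}(\lambda)\asymp\max_{k\le n\le\bar n}\frac{\sqrt{n\log(2n)}}{\lambda(n)}.$$
*The constants depend only on $k$.*

*Proof.* The upper bound on $\Lambda_R$ follows from Theorem 4.1, since $B_n(f)=0$ for $f\in\mathcal P_n$.

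For the lower bounds, rescale $\lambda$ so that a given algorithm has expected error at most $\lambda(n)n^{2k}\sigma/\sqrt N$ on $\mathcal P_n$ for all $k\le n\le\bar n$. We must show that $\Sigma_R(\lambda)\le C$ and, on the grid, that $\lambda(n)\ge c\sqrt{n\log(2n)}$.

Proposition 5.4 gives $\lambda(n)\ge c$, which disposes of the degrees $n<2^{m_*}$. For $m_*\le m\le\log_2\bar n$ put
$$h_m=\frac{8\lambda(2^m)4^{km}\sigma}{Q_m\sqrt N}\le C\frac{\lambda(2^m)\sigma}{\sqrt N},\qquad\delta_m=2^{-m}.$$
The first hypothesis of Proposition 5.3 holds because $h_mq_m\in\mathcal P_{2^m}$. The second holds because $0\in\mathcal P_k$, $\lambda(k)\le\lambda(2^m)$ and $k^{2k}4^{-km}\le2^{-m}$. Thus (5.4) gives
$$\sum_{m_*\le m\le\log_2\bar n}\frac{\log^{(R)}(2^m)}{\lambda(2^m)^2}\le C.$$
The $m$th term bounds, up to a constant, the part of $\Sigma_R(\lambda)$ with $2^m\le n<2^{m+1}$. Hence $\Sigma_R(\lambda)\le C$. On the grid, (5.5) gives $\lambda(2^m)^2\ge cm2^m$, and monotonicity extends this bound to all $n$.

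It remains to bound $\Lambda_{\rm Cheb}$ from above. Split the Chebyshev series of the interpolant into the blocks $2^{m-1}<j\le2^m$ for $1\le m\le\bar m$, including $j=1$ in the first. By the proof of Proposition 5.4, the noise in the $k$th derivative of block $m$ has size
$$\zeta_m=C4^{km}2^{m/2}\sigma/\sqrt N.$$
Keep this derivative if its norm exceeds $\sqrt{4km}\,\zeta_m$, and output the sum of those kept. Every block has expected error at most $C\sqrt m\,\zeta_m$. A block lying entirely above degree $n$ is pure noise and has expected error at most $C\sqrt m\,\zeta_me^{-4km}$. The total on $\mathcal P_n$ is at most $Cn^{2k}\sqrt{n\log(2n)}\,\sigma/\sqrt N$. ∎

Two special cases are worth noting.

- For $\lambda\equiv1$ and large $\bar n$, (1.2) gives $\Sigma_R(\lambda)\asymp\log\bar n\,\log^{(R)}\bar n$. This yields the table in Section 1.1. The fully sequential order is reached once $\log^{(R)}\bar n=1$.
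- The loss $\lambda(n)=\sqrt{\log^{(1)}n}\,(\log^{(2)}n)^{3/4}$ is attainable with three rounds, up to a constant independent of $\bar n$. It is not attainable with two, because the series converges for $R=3$ and diverges for $R=2$.

### 5.4. Functions of unknown smoothness

The error bounds in [14] are expressed through $E_n(f)$, so it is natural to consider the classes
$$\mathcal A^s=\{f\in C[-1,1]:E_n(f)\le(n+1)^{-s}\ \text{for all }n\ge0\}.$$

**Corollary 5.6.** *Assume (1.1) with known $\sigma$, fix $2k<s_0<s_1$, and put*
$$\varepsilon=\sigma\sqrt{\frac{\log N\,\log^{(R)}N}{N}}.$$
*For all sufficiently large $N$ and every $R\ge1$,*
$$\inf_{R\text{-round}}\ \sup_{s_0\le s\le s_1}\ \sup_{f\in\mathcal A^s}\frac{\mathbb E_f\|g-f^{(k)}\|}{\varepsilon^{1-2k/s}}\asymp1.$$
*On the Chebyshev grid, even if $s\in[s_0,s_1]$ is known, the worst-case expected error on $\mathcal A^s$ is at least $c(\sigma^2/N)^{(s-2k)/(2s+1)}$. The constants depend only on $k,s_0,s_1$.*

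*Proof.* For the upper bound, apply Theorem 4.1 with $\lambda\equiv1$, $\bar n=\lfloor\sqrt N\rfloor$ and $n=\lceil\varepsilon^{-1/s}\rceil$, noting that $B_n(f)\le Cn^{2k-s}$.

For the lower bound, suppose that the displayed ratio is at most $\eta>0$ for all $s$ and $f$. Put $\kappa=8\eta/c_q$. We may assume $\kappa\le1$, since otherwise $\eta\ge c_q/8$. Let $s_2=(s_0+s_1)/2$ and
$$J=\{m:\varepsilon^{-1/s_2}\le2^m\le\varepsilon^{-1/s_0}\}.$$
For large $N$ these levels are at least $m_*$, and $|J|\ge c\log N$.

For $m\in J$, define $s\in[s_0,s_2]$ by $2^{-ms}=\varepsilon$. Then $\kappa\varepsilon q_m\in\mathcal A^s$, so the expected error for this function is at most $\eta\varepsilon4^{km}\le\kappa\varepsilon Q_m/8$. Since $0\in\mathcal A^{s_1}$, we also have $\mathbb E_0|g(1)|\le\eta\varepsilon^{1-2k/s_1}$. Proposition 5.3 therefore applies with
$$h_m=\kappa\varepsilon,\qquad\delta_m=\varepsilon^{2k(1/s_2-1/s_1)}\le N^{-c}.$$
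By (5.4) and (1.2),
$$c\log N\,\log^{(R)}N\le N\kappa^2\varepsilon^2/\sigma^2=\kappa^2\log N\,\log^{(R)}N.$$
Hence $\kappa$, and with it $\eta$, is bounded below.

For the Chebyshev grid, choose $2^m\asymp(N/\sigma^2)^{1/(2s+1)}$ and $\varphi=c2^{-ms}q_m\in\mathcal A^s$. Lemma 5.1 gives $S\le1$ for small $c$, and (5.2) completes the proof. ∎

Up to logarithms, the optimal rate is thus $N^{-(s-2k)/(2s)}$, while the Chebyshev grid cannot do better than $N^{-(s-2k)/(2s+1)}$.

## 6. Discussion

The obstruction found here lies in the sample points, so no replacement for Mallows' $C_p$ can remove it. It is also an endpoint phenomenon. Our lower bounds say nothing against NoisyChebtrunc on a compact subinterval of $(-1,1)$, or for approximating $f$ itself.

We have measured the error in expectation. A Gaussian tail bound valid at all confidence levels, of the type in [14, Thm. 4.3], integrates to a bound on the expected error and is therefore subject to Theorem 5.5. If only one fixed confidence level is required, rare false detections matter less, and we have not determined the attainable losses in that case.

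The constants in Algorithm 1 were chosen for ease of proof, and we report no numerical experiments. Unlike NoisyChebtrunc, the algorithm takes $\sigma$ as an input, although its repeated samples offer a natural way to estimate it. Sharp constants in Theorem 5.5, and the corresponding question for gradients in several variables, remain open.
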